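# Budgeted Distribution Learning with Log-Concave Priors: The Limits of Greedy Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted learner must pay for each feature value it observes. For independent, unit-cost Bernoulli variables with integer Beta priors, Li et al. (2010) proved that the expected KL risk is supermodular, so that their greedy algorithm IGA finds an optimal allocation. They conjectured that supermodularity holds more widely. We show that it fails for a truncated Beta prior, and for a conjugate prior on a three-valued exponential family. With mixtures of two Betas, IGA can be arbitrarily bad.

Our main result is a lower bound on the risk under every *log-concave* prior on the probability simplex, of any dimension: $j$ further probes reduce the risk by at most $42j$ times as much as the next probe does. For independent variables with such priors and arbitrary costs, no allocation with budget $\mathcal B$ therefore beats IGA with budget $42\mathcal B$. The proof uses a recent moment-map inequality of Letwin (2026).

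This guarantee cannot be extended to sequential policies. For $d$ independent, unit-cost variables with log-concave priors and unrestricted alphabet sizes, the budget an allocation needs to match a sequential policy is larger by a factor of $\Theta(d)$ in the worst case.

## 1. Introduction

Suppose a clinic has a fixed sum to spend on estimating the outcome distributions of several unrelated tests. Its experts may know more than a Beta or Dirichlet prior can express: *e.g.*, that one outcome has probability at least 0.4, or that severe grades are rarer than mild ones. The clinic may also hold old records that say only that an outcome was "grade 2 or 3". Starting from a uniform prior, each kind of knowledge leads outside the Dirichlet family, though the prior remains log-concave. How should the clinic then divide its money?

This is an instance of *Budgeted Distribution Learning* (BDL), introduced by Li, Póczos, Szepesvári and Greiner (2010). Their algorithm IGA repeatedly allocates the probe with the largest expected reduction in risk per unit cost. Its analysis rests on supermodularity, *i.e.*, on each probe of a variable being worth no more than the previous one. They establish this for Beta priors with integer parameters and report it for Gaussians. Their footnote 2 conjectures that it holds more generally, without specifying a class. We ask how far the property, and the guarantee for IGA, extend.

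Section 2 sets up the framework. Section 3 treats independent variables. It gives counterexamples to supermodularity, and then shows that log-concave priors satisfy an averaged form of it, up to a constant that does not depend on the number of outcomes. This bounds how much any allocation can improve on IGA. The section ends by determining, up to a constant, how much budget a sequential policy can save. Section 4 applies the lower bound to complete belief nets with partial data. All proofs are in the Appendix.

### 1.1. Related Work

The closest work is Li et al. (2010). Their exact guarantee assumes supermodularity and equal costs. Ours needs neither, at the price of a constant factor. They also give a two-probe example in which a sequential policy beats the best allocation, but do not quantify this advantage in general. Guha & Munagala (2008) prove an $\Omega(\sqrt d)$ adaptivity gap for selecting one good arm out of $d$. Shekhar et al. (2019) study adaptive estimation of several distributions in a frequentist setting. Our loss is Bayesian and is summed over all variables.

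Relaxing diminishing returns by a multiplicative factor goes back to the *submodularity ratio* of Das & Kempe (2011), and our analysis of IGA follows that idea. Chamon & Ribeiro (2017) bound such factors for linear experimental design, in terms of the prior covariance and the signal-to-noise ratio. Our constant is universal. Viering & Loog (2021) survey the shapes of learning curves, and Sellke & Yin (2025) prove monotonicity results for maximum likelihood in Gaussian and Gamma models. We know of no earlier dimension-free bound on increasing returns for categorical data under general log-concave priors.

Our tools come from the study of Gaussian observations. Guo et al. (2011) showed that skewness can make the mean-square error non-convex in the signal-to-noise ratio, and our first counterexample is a discrete version of that effect. Ledoux et al. (2015) used Stein kernels to control Fisher information under Gaussian smoothing. Fathi (2019) constructed Stein kernels from moment maps. Chen & Klartag (2026) bounded these sharply in their proof of the thin-shell inequality, and we use the weighted version due to Letwin (2026).

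These results do not directly cover categorical data, whose Fisher information is unbounded near the boundary of the simplex and can have infinite prior mean. Our main technical step, Lemma 2, overcomes this.

## 2. Budgeted Distribution Learning

Each variable $X_i$, $1\le i\le d$, takes finitely many values. Its parameter $\theta_i$ is its vector of outcome probabilities. A *probe* reveals the value of $X_i$ in one instance, at cost $c_i>0$. Except in Section 4, we assume the following.

**Assumption A1** The parameters $\theta_1,\dots,\theta_d$ are independent. Given them, all feature values of all instances are independent, and each value of $X_i$ has law $\theta_i$.

An *allocation* $a=(a_1,\dots,a_d)$ fixes the number of probes of each variable in advance, and costs $c(a)=\sum_i c_ia_i$. A *sequential policy* may choose each probe after seeing the earlier responses, and must respect the budget on every run. In either case the learner reports the posterior means. Its *risk* is the expected KL divergence from the true joint law to the reported one. The posterior mean minimizes this risk among all estimators.

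For an allocation, the risk is $J(a)=\sum_iJ_i(a_i)$. Dropping the index $i$ and writing $X^1,X^2,\dots$ for successive responses,

$$J(k)=\mathbb E\,\mathrm{KL}\big(\theta\,\|\,\mathbb E[\theta\mid X^{1:k}]\big)=H(X^{k+1}\mid X^{1:k})-H(X^1\mid\theta). \tag{1}$$

Logarithms are natural. Let $\Delta(k)=J(k)-J(k+1)\ge0$. The risk is *supermodular* if $\Delta(k)$ is non-increasing in $k$. By (1) and exchangeability,

$$\Delta(k)=I(X^{k+1};X^{k+2}\mid X^{1:k}),\qquad J(0)-J(j)=I(X^{1:j};X^{j+1}). \tag{2}$$

IGA starts from $a=0$. While $c(a)$ is below the budget, it increments a coordinate that maximizes $\Delta_i(a_i)/c_i$. As in Li et al. (2010), its last probe may overshoot the budget, by less than $\max_ic_i$. There is no overshoot with unit costs and an integer budget.

## 3. Independent Variable Model

**Definition 1.** *A prior is* **log-concave** *if it has a log-concave density on the affine hull of its support.*

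This class contains every Dirichlet prior whose parameters are at least 1, and hence all the integer Beta priors. It is closed under conditioning on convex constraints of positive probability. It is also closed under Bayesian updating, since observing that an outcome lies in a set $S$ multiplies the density by the linear function $\sum_{x\in S}\theta_x$.

### 3.1. Failure of Supermodularity

Log-concavity and conjugacy are two natural ways to generalize the integer Beta priors. Neither preserves supermodularity.

**Proposition 1.** *We have $\Delta(1)>\Delta(0)$ for*

*(i) a coin whose prior is $\mathrm{Beta}(1,9)$ conditioned on $\theta\ge4/9$, which is log-concave;*

*(ii) a certain one-parameter exponential family on three values, with a conjugate prior in the sense of Diaconis & Ylvisaker (1979).*

*Moreover, IGA is suboptimal for the coin in (i) together with a suitable Beta coin, with unit costs and budget 2.*

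These violations are small. Without log-concavity they can be arbitrarily large.

**Proposition 2.** *For every integer $M\ge2$ there are $M+1$ independent unit-cost coins, each with a prior that mixes two integer Beta distributions, such that the risk of IGA with budget $M$ exceeds $M$ times that of the best allocation with budget 2.*

### 3.2. A Lower Bound for Log-Concave Priors

**Assumption A2** The prior of each $\theta_i$ is log-concave.

The next proposition is our main result. It places no restriction on the number of outcomes, or on how close their probabilities are to zero.

**Proposition 3.** *For a variable with finitely many values and a log-concave prior, and for all integers $k,j\ge0$,*

$$J(k+j)\ \ge\ J(k)-42\,j\,\Delta(k).$$

By (2), the case $k=0$ reads

$$I(X^{1:j};X^{j+1})\le42\,j\,I(X^1;X^2).$$

That is, $j$ observations tell us at most $42j$ times as much about the next one as a single observation does. Supermodularity would give the constant 1, which Proposition 1 rules out.

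The proof gives the learner an extra, Gaussian observation of $\theta$, whose precision is comparable to that of the $j$ probes. This caps the posterior covariance. Log-concavity then ensures that no single response, however surprising, moves the posterior mean far. These two facts replace the missing bound on Fisher information.

The use of convex geometry is to be expected. Appendix A.6 shows that Proposition 3 in turn implies a dimension-free estimation bound of the kind first obtained by Guan (2024), whose work led to the solution of Bourgain's slicing problem (Klartag & Lehec, 2025).

**Proposition 4.** *Assume A1 and A2, with arbitrary positive costs, and let $b$ be any allocation with $c(b)\le\mathcal B$.*

*(i) If $a$ is the output of IGA with budget $42\mathcal B$, then $J(a)\le J(b)$.*

*(ii) If $a$ is the output of IGA with budget $\mathcal B$, then $J(0)-J(a)\ge\frac1{42}\big(J(0)-J(b)\big)$.*

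### 3.3. Sequential Policies

Proposition 3 holds for every posterior that a learner can reach. One might therefore expect Proposition 4 to hold against sequential policies too. Its budget guarantee does not.

**Proposition 5.** *Assume A1, unit costs and an integer budget.*

*(i) For every sequential policy with budget $\mathcal B$, some allocation with budget $d\mathcal B$ has no larger risk. Under A2, so does IGA with budget $42d\mathcal B$.*

*(ii) For every $d\ge4$ there are $d$ variables satisfying A2, a budget $\mathcal B$, and a sequential policy with that budget whose risk is strictly below that of every allocation with budget $d\mathcal B/5000$.*

In (ii), each variable has a large group of outcomes whose total probability $U$ is unknown. Probes are much more informative about the proportions within the group when $U$ is small. A sequential policy finds the variable with the smallest $U$ and concentrates on it, whereas an allocation cannot know which variable this is.

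The number of outcomes in this example grows with $d$. The separation concerns the budget needed to reach a given risk, not the ratio of risks at a common budget.

## 4. Complete Belief Nets with Partial Data

Li et al. (2010) observe that partial instances turn the posterior into a mixture with exponentially many components. For complete networks, this mixture can still be log-concave.

A BDe prior on a complete network is a Dirichlet prior on the joint probability table. In this section we take that table as the parameter, so the learner reports the posterior predictive distribution. After incomplete data, this can differ from the network built from the mean conditional probability tables.

**Proposition 6.** *Consider a complete network whose Dirichlet prior has a parameter of at least 1 for each joint configuration, and condition on any finite set of partial instances. Let $\Delta$ be the expected reduction in risk from one new complete instance. Then any policy, sequential or not, that probes only within $j$ new instances reduces the expected risk by at most $42j\Delta$.*

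The constant depends on neither the number of nodes nor the pattern of omissions. A one-instance lookahead thus bounds the value of any plan that uses only new instances.

## 5. Conclusions

Exact supermodularity is lost under truncation of a Beta prior, and conjugacy does not guarantee it. For independent variables, the factor of extra budget that IGA needs in the worst case is as follows.

| Priors | Competitor | Budget factor |
|---|---|---|
| Log-concave | Best allocation | At most 42, and 1 does not suffice |
| Log-concave | Best sequential policy (unit costs, unrestricted alphabets) | $\Theta(d)$ |
| Mixtures of two Betas | Best allocation | Unbounded |

We have not optimized the constants. We leave open the best constant in Proposition 3, and whether log-concave priors satisfy the pointwise bound $\Delta(k+j)\le C\Delta(k)$ for a universal $C$.

## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. For a vector field $g$, column $x$ of $\nabla g$ is $\partial g/\partial z_x$. For $\rho\ge-1$, let

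$$h(\rho)=(1+\rho)\ln(1+\rho)-\rho=\rho^2\int_0^1\frac{1-t}{1+t\rho}\,dt\ \le\ \rho^2. \tag{3}$$

If $P$ has density $1+\rho$ with respect to $Q$, then $\mathrm{KL}(P\|Q)=\mathbb E_Q\,h(\rho)$.

### A.1. Proof of Proposition 1

(i) Write $\theta=\frac49+\frac59T$ with $T\sim\mathrm{Beta}(1,9)$. The first three moments of $T$ are $\frac1{10},\frac1{55},\frac1{220}$. Hence $2\theta-1$ has mean 0, second moment $v=\frac1{99}$ and third moment $\kappa=\frac4{2673}$. Note that $\kappa^2=\frac{176}{81}v^3$.

Code the outcomes as $\pm1$, and let $D_k$ be the KL divergence of the law of $X^{1:k}$ from the uniform law. By (1), $D_2=\Delta(0)$ and $D_3=2\Delta(0)+\Delta(1)$.

Two flips have density $1+vx_1x_2$ with respect to the uniform law, so (3) gives

$$D_2=v^2\int_0^1\frac{1-t}{1-t^2v^2}\,dt\le\frac{v^2}2+\frac{v^4}{12(1-v^2)}. \tag{4}$$

Three flips have density $1+\rho$, where

$$\rho=v(x_1x_2+x_1x_3+x_2x_3)+\kappa x_1x_2x_3 .$$

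Under the uniform law, $\mathbb E\rho^2=3v^2+\kappa^2$ and $\mathbb E\rho^3=6v^3$. Using $1/(1+t\rho)\ge1-t\rho$ in (3) gives $h(\rho)\ge\rho^2/2-\rho^3/6$. Therefore

$$\Delta(1)-\Delta(0)=D_3-3D_2\ge\frac{\kappa^2}2-v^3-\frac{v^4}{4(1-v^2)}=v^3\Big(\frac7{81}-\frac{v}{4(1-v^2)}\Big)>0 .$$

(ii) On the values $\{0,1,-L\}$, take probabilities proportional to $1$, $e^\eta$ and $(4/5)^Le^{-L\eta}$, and call their sum $Z_L(\eta)$. This is an exponential family with natural parameter $\eta$. The density proportional to $e^\eta Z_L(\eta)^{-10}$ is a conjugate prior.

This unnormalized density is dominated by the integrable function $e^\eta(1+e^\eta)^{-10}$. As $L\to\infty$, it converges to that function where $e^\eta>4/5$, and to zero where $e^\eta<4/5$. On the first region the probability of the value $-L$ tends to zero. Substituting $\theta=e^\eta/(1+e^\eta)$ turns the limit into the density $(1-\theta)^8$ on $[4/9,1]$, which is the prior in (i).

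By dominated convergence, the law of three responses converges to its law in (i). By (2), so do $\Delta(0)$ and $\Delta(1)$. The strict inequality thus holds for large $L$.

For the last claim, add a $\mathrm{Beta}(\alpha,\alpha)$ coin, for which $v=1/(2\alpha+1)$. At $\alpha=49$ it has the same $\Delta(0)$ as the first coin, by the equality in (4). It is also supermodular (Li et al., 2010, Proposition 3). So any two-probe allocation that uses it gains at most $2\Delta(0)$, strictly less than two probes of the first coin.

By continuity, two probes of the first coin remain strictly best when $\alpha$ is slightly below 49. But $D_2$ is strictly increasing in $v$, so IGA then gives its first probe to the Beta coin. ∎

### A.2. Proof of Proposition 2

We begin with two-point priors. Let $0<\delta\le1/4$. Coin 0 has bias 1 with probability $\delta^2$, and bias $\delta$ otherwise. The bias has mean $m\in[\delta,2\delta]$ and variance at most $\delta^2$. By (2) and (3),

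$$\Delta_0(0)\le\Big(\frac{\operatorname{Var}\theta}{m(1-m)}\Big)^2\le4\delta^2 .$$

The event $\theta=1$ alone gives $J_0(0)\ge\delta^2\ln\frac1{2\delta}$. Two flips determine $\theta$ unless both are heads, so $J_0(2)\le H(\theta\mid X^{1:2})\le2\delta^2$.

Each of the other $M$ coins has a bias in $\{0,1\}$, with a prior of entropy $5\delta^2$. For these coins, $J_i(0)=\Delta_i(0)=5\delta^2>\Delta_0(0)$.

At each of its $M$ steps, IGA has one of these coins still unprobed, so it never probes coin 0. Its risk is at least $\delta^2\ln\frac1{2\delta}$. Two probes of coin 0 give risk at most $(5M+2)\delta^2$. For small $\delta$, the ratio exceeds $M$.

The argument uses finitely many strict inequalities among the $J_i(k)$. By (1), these quantities are continuous under weak convergence of the priors. Every point mass in $[0,1]$ is a weak limit of integer Beta distributions, so we may replace each atom by one. ∎

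### A.3. Proof of Proposition 3

Affine images of log-concave laws are log-concave. We use three further known facts.

**Fact 1** (Karlin et al., 1961). *A non-negative log-concave random variable $V$ satisfies $\operatorname{Var}V\le(\mathbb EV)^2$.*

**Fact 2** (Brascamp & Lieb, 1976). *If a law has a density on an affine subspace equal to $e^{-s|z|^2/2}$ times a log-concave function, then its covariance is at most $I/s$.*

Call a log-concave law *regular* if it is isotropic (mean zero and identity covariance) and has density $e^{-V}$ on a bounded open convex set, with $V$ smooth and convex on a neighbourhood of the closure.

**Fact 3.** *If $\xi$ has a regular law, there is a symmetric matrix field $\tau=\tau(\xi)$ such that*

$$\mathbb E[\xi\,u(\xi)]=\mathbb E[\tau\nabla u(\xi)]\qquad\text{and}\qquad\mathbb E\operatorname{Tr}(S\tau S\tau)\le2\operatorname{Tr}(S^2)$$

*for all smooth compactly supported functions $u$ and all symmetric matrices $S$. Every isotropic log-concave law is a weak limit of regular ones.*

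The identity is due to Fathi (2019); see also Chen & Klartag (2026, Equation 23). The inequality is Theorem 2.5 of the preprint by Letwin (2026). The approximation is constructed in Chen & Klartag (2026, end of Section 3).

We need the following consequence. *If $\zeta$ is a bounded, centered, log-concave vector in $\mathbb R^q$ with covariance $\Sigma$, and $g:\mathbb R^q\to\mathbb R^q$ is smooth, then*

$$\mathbb E\langle\zeta,g(\zeta)\rangle\le\sqrt2\,\|\Sigma\|\,\big(\mathbb E\|\nabla g(\zeta)\|^2\big)^{1/2}. \tag{5}$$

To see this, cut $g$ off outside a neighbourhood of the support of $\zeta$. Write $\zeta=F\xi$, with $F$ an injective matrix and $\xi$ isotropic. If $\xi$ is regular, the left side equals $\mathbb E\langle F\tau F^T,\nabla g\rangle$. Taking $S=F^TF$ gives $\mathbb E\|F\tau F^T\|^2\le2\|\Sigma\|^2$, so Cauchy–Schwarz yields (5). For fixed $F$ and $g$, both sides are continuous under weak convergence of isotropic $\xi$. This gives the general case.

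Now fix a log-concave prior that is not a point mass (that case is trivial). Let $m=\mathbb E\theta$, and delete the outcomes with $m_x=0$. Each remaining $\theta_x$ is almost surely positive. Put

$$\zeta_x=\frac{\theta_x-m_x}{\sqrt{m_x}},\qquad\Sigma=\operatorname{Cov}(\zeta).$$

**Lemma 1.** $\Delta(0)\ge(2\ln2-1)\|\Sigma\|^2$.

*Proof.* The pair $(X^1,X^2)$ has density $1+\rho_{xy}$ with respect to $m\otimes m$, where $\rho_{xy}=\operatorname{Cov}(\theta_x,\theta_y)/(m_xm_y)$. Fact 1 and Cauchy–Schwarz give $|\rho_{xy}|\le1$. By (3), $h(\rho)\ge h(1)\rho^2$ on this range. Hence

$$\Delta(0)\ge h(1)\sum_{x,y}m_xm_y\rho_{xy}^2=(2\ln2-1)\|\Sigma\|^2 .\qquad∎$$

**Lemma 2.** *For every $j\ge1$, $\;J(0)-J(j)\le16\,j\,\|\Sigma\|^2$.*

*Proof.* **Step 1: an extra observation.** Let $s=2j$ and $W=\sqrt s\,\zeta+Z$, where $Z$ is a standard Gaussian vector independent of $\theta$ and the responses. Define

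$$Y=(X^{1:j-1},W),\qquad\mu=\mathbb E[\zeta\mid Y],\qquad C=\operatorname{Cov}(\zeta\mid Y),$$

$$f=f(Y,X^j)=\mathbb E[\zeta\mid Y,X^j],\qquad G=\mathbb E|f|^2 .$$

Bayes' formula defines $f$ for all values of its arguments. It is bounded, and symmetric in the $j$ responses. Jensen's inequality gives $\mathbb E|\mu|^2\le G$. With (2) and (3), it also gives

$$J(0)-J(j)=\mathbb E\,\mathrm{KL}\big(\mathbb E[\theta\mid X^{1:j}]\,\|\,m\big)\le\mathbb E\big|\mathbb E[\zeta\mid X^{1:j}]\big|^2\le G .$$

It therefore suffices to bound $G$.

**Step 2: the effect of one response.** Let $\delta_x=f(Y,x)-\mu$ be the change in the posterior mean when $X^j=x$. By Bayes' formula,

$$\delta_x=\frac{\operatorname{Cov}(\zeta,\theta_x\mid Y)}{\mathbb E[\theta_x\mid Y]}=\frac{Ce_x}{\sqrt{m_x}+\mu_x}, \tag{6}$$

where $e_x$ is a coordinate vector. The posterior density of $\zeta$ given $Y$ is $e^{-s|z|^2/2}$ times a log-concave function. We apply Facts 1 and 2 to this posterior. For every unit vector $u$,

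$$\langle u,\delta_x\rangle\le\sqrt{u^TCu}\;\frac{\sqrt{\operatorname{Var}(\theta_x\mid Y)}}{\mathbb E[\theta_x\mid Y]}\le\frac1{\sqrt s}.$$

Let $R$ be the matrix with columns $\mu_x\delta_x$. By (6), the matrix with columns $\sqrt{m_x}\,\delta_x$ equals $C-R$. Since $|\delta_x|^2\le1/s$,

$$\mathbb E\|R\|^2\le\mathbb E|\mu|^2/s\le G/s . \tag{7}$$

Differentiating Bayes' formula with respect to the value $w$ of $W$ gives $\nabla_w\mu=\sqrt s\,C$. Gaussian integration by parts in $Z$ then gives

$$\mathbb E[C\mid\zeta]=s^{-1/2}\,\mathbb E[\mu Z^T\mid\zeta]. \tag{8}$$

**Step 3: differentiating the mean estimate.** Let $\gamma$ be the standard Gaussian density, and define the smooth vector field

$$g_0(z)=\sum_{x_1,\dots,x_j}\ \prod_{t=1}^j\big(m_{x_t}+\sqrt{m_{x_t}}\,z_{x_t}\big)\int f\big((x_{1:j-1},w),x_j\big)\,\gamma(w-\sqrt s\,z)\,dw .$$

Then $g_0(\zeta)=\mathbb E[f\mid\zeta]$. By the product rule and the symmetry of $f$,

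$$\frac{\partial g_0}{\partial z_x}(\zeta)=\sqrt s\,\mathbb E[fZ_x\mid\zeta]+j\sqrt{m_x}\;\mathbb E[\mu+\delta_x\mid\zeta].$$

Let $r=(\sqrt{m_x})_x$, let $\Pi$ be the orthogonal projection onto $r^\perp$, and set $g(z)=g_0(\Pi z)$. Since $\sum_x(\theta_x-m_x)=0$, we have $\Pi\zeta=\zeta$. Hence

$$\mathbb E\langle\zeta,g(\zeta)\rangle=\mathbb E\langle\zeta,f\rangle=G .$$

In $\nabla g(\zeta)=\nabla g_0(\zeta)\Pi$, the term $j\,\mathbb E[\mu\mid\zeta]\,r^T\Pi$ vanishes. By Step 2,

$$\nabla g(\zeta)=\Big(\sqrt s\,\mathbb E[fZ^T\mid\zeta]+\frac j{\sqrt s}\,\mathbb E[\mu Z^T\mid\zeta]-j\,\mathbb E[R\mid\zeta]\Big)\Pi .$$

**Step 4: closing the bound.** Given $\zeta$, the coordinates of $Z$ are orthonormal random variables. Bessel's inequality gives $\|\mathbb E[fZ^T\mid\zeta]\|^2\le\mathbb E[|f|^2\mid\zeta]$, and likewise for $\mu$. Multiplying by $\Pi$ does not increase the norm. So the triangle inequality, Jensen's inequality and (7) give

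$$\big(\mathbb E\|\nabla g(\zeta)\|^2\big)^{1/2}\le\Big(\sqrt s+\frac{2j}{\sqrt s}\Big)\sqrt G=\sqrt{8jG}.$$

By (5), $G\le\sqrt2\,\|\Sigma\|\sqrt{8jG}$. Thus $G\le16j\|\Sigma\|^2$. ∎

Since $16/(2\ln2-1)<42$, the two lemmas prove Proposition 3 for $k=0$. For general $k$, apply this case to the log-concave posterior given $X^{1:k}$, and take expectations. ∎

### A.4. Proof of Proposition 4

Let $a$ be the output of IGA with any positive budget. Let $\lambda\ge0$ be the smallest reduction per unit cost among the probes it selected. Let $a'\le a$ be its allocation just before a step that attains $\lambda$. The greedy rule gives $\Delta_i(a'_i)\le\lambda c_i$ for all $i$. We claim that

$$J_i(a_i)-J_i(b_i)\le\lambda c_i(42b_i-a_i). \tag{9}$$

Every selected probe of $X_i$ gains at least $\lambda c_i$. If $b_i\le a_i$, the left side of (9) is therefore at most $\lambda c_i(b_i-a_i)$, which suffices. If $b_i>a_i$, the same observation and Proposition 3 give

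$$J_i(a'_i)-J_i(a_i)\ge\lambda c_i(a_i-a'_i),\qquad J_i(a'_i)-J_i(b_i)\le42\lambda c_i(b_i-a'_i).$$

Subtracting, the left side of (9) is at most $\lambda c_i(42b_i-a_i-41a_i')$. This proves the claim.

Summing (9) yields $J(a)-J(b)\le\lambda\big(42c(b)-c(a)\big)$. In case (i), $c(a)\ge42c(b)$, so the right side is at most zero. In case (ii), $c(a)\ge c(b)$, so the right side is at most $41\lambda c(a)\le41\big(J(0)-J(a)\big)$. Adding $J(0)-J(a)$ to both sides gives (ii). ∎

### A.5. Proof of Proposition 5

(i) Under A1, a learner holding $\mathcal B$ samples of every variable can simulate any policy with budget $\mathcal B$. Its risk is therefore no larger. Proposition 4 gives the statement about IGA.

(ii) Put $\varepsilon=1/d$ and $\mathcal B=2nd$, where $n$ will be large. All $d$ variables have the same prior. The outcomes are $0$ and the pairs $(l,\sigma)$, with $1\le l\le n$ and $\sigma=\pm1$. Draw $U$ uniformly from $[\varepsilon,\frac12]$ and $\xi_1,\dots,\xi_n$ uniformly from $[-1,1]$, all independently, and set

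$$\theta_0=1-U,\qquad\theta_{l,\sigma}=\frac{U+\sigma\varepsilon\xi_l}{2n}.$$

This prior is an affine image of the uniform law on a box, so it is log-concave. Let $\theta^u$ be the vector obtained with $U=u$ and $\xi=0$. Put $J_*=\mathbb E\,\mathrm{KL}(\theta\|\theta^U)$.

**Allocations.** Revealing $U$ can only lower the risk. Given $U$, the prior is log-concave with mean $\theta^U$. Its matrix $\Sigma$ has $n$ non-zero eigenvalues, each equal to $\varepsilon^2/(3nU)$. Since $\mathbb EU^{-2}=2/\varepsilon$, Lemma 2 gives

$$J_i(k)\ge J_*-16k\,\mathbb E\frac{\varepsilon^4}{9nU^2}\ge J_*-\frac{4k\varepsilon^3}n .$$

An allocation with at most $d\mathcal B/5000=2n/(5000\varepsilon^2)$ probes thus has risk at least

$$dJ_*-\varepsilon/625. \tag{10}$$

**A sequential policy.** First probe each variable $n$ times. Let $\hat U_i$ be the fraction of non-zero responses of $X_i$, clipped to $[\varepsilon,\frac12]$. Spend the remaining $nd$ probes on the variable with the smallest $\hat U_i$, breaking ties by index.

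Any estimator gives an upper bound on the risk of this policy. For an unselected variable, report $\theta^{\hat U_i}$. For the selected variable we drop the index. Let $S_l$ be the sign of the first second-stage response of the form $(l,\pm1)$, with $S_l=0$ if there is none. Report

$$\hat\theta_0=1-\hat U,\qquad\hat\theta_{l,\sigma}=\frac{\hat U(1+\sigma\beta S_l)}{2n},\qquad\text{where }\beta=\frac{\varepsilon^2}{6\hat U^2}\le\frac16 .$$

Write $\mathrm{kl}$ for the Bernoulli KL divergence. Expanding the logarithms shows that the expected total loss is

$$dJ_*+\sum_i\mathbb E\,\mathrm{kl}(U_i\|\hat U_i)-\mathbb E\Gamma,\qquad\Gamma=\sum_{l,\sigma}\theta_{l,\sigma}\ln(1+\sigma\beta S_l). \tag{11}$$

As $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$,

$$\Gamma\ge\frac1n\sum_l\big(\beta\varepsilon\xi_lS_l-U\beta^2S_l^2\big).$$

Condition on all the pairs $(U_i,\hat U_i)$. They determine the selection, and they are independent of all the $\xi$'s. Given $\xi$ as well,

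$$\mathbb ES_l^2=p,\qquad\mathbb ES_l=p\,\varepsilon\xi_l/U,\qquad\text{where }p=1-(1-U/n)^{nd}.$$

Since $\mathbb E\xi_l^2=\frac13$,

$$\mathbb E\Gamma\ge\mathbb E\Big[p\Big(\frac{\beta\varepsilon^2}{3U}-U\beta^2\Big)\Big].$$

Let $n\to\infty$ with $d$ fixed. Each $\hat U_i$ converges to $U_i$ in probability, so the selected $U$ and $\hat U$ both converge to $V=\min_iU_i$. All these values lie in $[\varepsilon,\frac12]$. By bounded convergence, the middle term of (11) tends to zero, and

$$\liminf_n\mathbb E\Gamma\ge\mathbb E\Big[(1-e^{-dV})\frac{\varepsilon^4}{36V^3}\Big]\ge(1-e^{-1})(1-e^{-2})\frac{\varepsilon}{288}>\frac\varepsilon{600}.$$

Here we used $dV\ge1$ and $\Pr(V>2\varepsilon)\le(1-2\varepsilon)^d\le e^{-2}$. For large $n$, the risk of the policy is below $dJ_*-\varepsilon/600$, which is less than (10). ∎

### A.6. Proof of Proposition 6, and the Gaussian Consequence

Each partial instance multiplies the density of the joint table by the sum of the entries compatible with it. The posterior is therefore log-concave. Regard a complete instance as one categorical variable. A policy confined to $j$ new instances can be simulated from $j$ complete instances, and Proposition 3 bounds their value by $42j\Delta$. ∎

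Finally, we justify the remark in Section 3.2. Let $\xi\in\mathbb R^n$ be bounded, isotropic and log-concave, and let $t>0$. For small $\varepsilon$, set $\theta_{l,\sigma}=(1+\sigma\varepsilon\xi_l)/(2n)$ and $k=\lfloor tn/\varepsilon^2\rfloor$. By (2) and (3),

$$\Delta(0)\le\frac{\varepsilon^4}n,\qquad J(0)-J(k)\ge\frac{\varepsilon^2}{2n}\,\mathbb E\big|\mathbb E[\xi\mid X^{1:k}]\big|^2 .$$

Proposition 3 then shows that every estimator of $\xi$ from $X^{1:k}$ has mean-square error at least $(1-84t)n$.

Let $N_{l,\sigma}$ be the outcome counts. As $\varepsilon\to0$, the vector with coordinates $\sqrt{n/k}\,(N_{l,+}-N_{l,-})$ converges in law, jointly with $\xi$, to $\sqrt t\,\xi+Z$. The posterior mean in this Gaussian model is a bounded continuous function of the observation. Applying it to the count vector and passing to the limit gives

$$\mathbb E\big|\xi-\mathbb E[\xi\mid\sqrt t\,\xi+Z]\big|^2\ge(1-84t)\,n .$$
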